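# The Certainty Factor Model under Approximate Independence: Error Bounds That Do Not Depend on the Number of Rules

Claude

*Autonomous unpublished manuscript*

The classical justifications of the certainty factor model require exactly independent evidence. This paper considers finitely many tests with finitely many outcomes. We assume only that, when the tests are divided at random into two groups, the largest covariance between an event of one group and an event of the other is at most ε on average. We prove that a single product distribution then reproduces the distribution function of every additive score to within O(ε log⁴(1/ε)), whatever the number of tests and outcomes. Its marginals are those left after discarding at most a fraction 6ε of the cases. The original marginals can fail completely, and the bound is optimal up to logarithmic factors.

We apply this to co-concluding rules whose premises concern one test each. If the assumption holds given the hypothesis and given its complement, then re-assessed certainty factors, read as transformed likelihood ratios, are calibrated to within the same order. To that order they also decide as well as any other such rule set.

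## 1. INTRODUCTION

Shortliffe and Buchanan offered the combination functions of the certainty factor model as approximations to probabilistically defined quantities [1]. Adams [2] and Van der Gaag [3] gave conditions under which the function for co-concluding rules is exact. Two confirming derivations, for instance, combine correctly if they are independent, and also independent given the complement of the hypothesis. Heckerman [4] reinterpreted certainty factors as transformed likelihood ratios. The function is then exact, conflicts included, for evidence that is independent given the hypothesis and given its complement. A recent account of such conditions is [5].

Van der Gaag analyses one application of a function to two derivations, and explicitly leaves open what happens when her conditions fail. An expert system applies the function many times, to evidence that is at best nearly independent. The question is therefore whether small violations accumulate as rules are added.

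A feature of her formalisation suggests how to pose this question. She interprets a derivation as an event built from the evidence by unions as well as intersections, and her conditions ask for two such events to be independent. We ask that two such events, resting on complementary random groups of tests, be independent to within ε. We show that violations of this kind need not accumulate.

The underlying result is a stability theorem for independence, which has several predecessors. The inequality of Volkonskii and Rozanov [6] passes from approximate independence of two events to approximate independence of $n$ variables, at the cost of a factor $n$. Kalton and Roberts [7] showed that a set function which is nearly additive on pairs of disjoint sets is near an additive one, with a universal constant. The closest result is the product test of Harrow and Montanaro [8]. Applied to the square root of a distribution, it shows that near independence in Hellinger distance across a random cut implies nearness to a product distribution, uniformly in $n$.

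Our hypothesis is much weaker than theirs. It admits distributions whose total variation distance from every product distribution is large (Example 5.3). To our knowledge, no bound independent of $n$ was known under it.

We end this section with an informal description of the results. Write $\ell=\log_2(1/\varepsilon)$.

1. *One exact model serves for all scores.* There is a product distribution under which every Boolean combination of $k$ weighted threshold conditions has its true probability, to within $C_k\varepsilon\ell^{k+3}$ (Theorem 4.1).
2. *Errors do not accumulate after re-assessment.* For rules with single-test premises, we obtain approximate forms of the results of Van der Gaag and of Heckerman (Theorems 5.1 and 5.2). The first concerns non-conflicting derivations, and its bound is inversely proportional to the probability of the derivation. The second allows conflict, and concerns calibration and decisions.
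3. *The form of the theorem is forced.* Re-assessment is necessary, at least one logarithm is necessary, and approximate independence of conjunctions alone does not suffice (Section 5.3).

## 2. SOME PROBABILITY THEORY

Let $X_1,\dots,X_n$ be *tests*, where $X_i$ takes its values in a finite set $\mathcal X_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $[n]=\{1,\dots,n\}$. For $A\subseteq[n]$, an *$A$-event* is a subset of $\mathcal X$ determined by the coordinates in $A$. Every $A$-event can be written as a conjunction of disjunctions of conditions $X_i=v$ with $i\in A$. This is the form that evidence has in [3].

**DEFINITION 2.1.** Let $P$ be a distribution on $\mathcal X$. For disjoint $A,B\subseteq[n]$, let
$$\alpha_P(A,B)=\max|P(U\cap V)-P(U)P(V)|,$$
where $U$ ranges over the $A$-events and $V$ over the $B$-events. The *dependence* of $P$ is
$$\alpha(P)=2^{-n}\sum_{A\subseteq[n]}\alpha_P(A,A^c).$$

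The number $\alpha_P(A,B)$ is the usual strong mixing coefficient. It does not decrease when $A$ or $B$ is enlarged.

**PROPOSITION 2.1.**

1. *If $|P(E)-P'(E)|\le r$ for all events $E$, then $\alpha(P')\le\alpha(P)+3r$. This applies to $P'=P(\cdot\mid G)$ with $r=1-P(G)$.*
2. *If $f$ depends only on the coordinates in $A$ and $f'$ only on those in $B$, then $|\mathrm{Cov}_P(f,f')|\le4\|f\|_\infty\|f'\|_\infty\,\alpha_P(A,B)$.*

PROOF. For (1), each of the three probabilities in Definition 2.1 changes by at most $r$. For (2), the covariance is bilinear. Among functions bounded by 1, its extreme values are therefore attained at functions $2\cdot1_U-1$ and $2\cdot1_V-1$. ∎

Let $\tau(y)=\max\{-1,\min\{1,y\}\}$. We use two classical results, both of which can be found in [9].

**THEOREM 2.1** (Berry–Esseen). *Let $Y_i$ be independent with mean zero, and let $\sigma^2=\sum\mathbb EY_i^2>0$. The distribution function of $\sum Y_i/\sigma$ differs from the standard normal one by at most $\sum\mathbb E|Y_i|^3/\sigma^3$.*

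**THEOREM 2.2** (Esseen's concentration inequality). *Let $Y_i$ be independent real random variables, and let $Y_i^*$ be an independent copy of $Y_i$. The probability that $\sum Y_i$ lies in a given interval of length 1 is at most $C\big(\sum\mathbb E\,\tau(Y_i-Y_i^*)^2\big)^{-1/2}$, where $C$ is an absolute constant.*

## 3. A FORMAL DESCRIPTION OF CO-CONCLUDING RULES

### 3.1. The Measures and Their Combination

Let $h$ be a hypothesis with $0<P(h)<1$, and let $D$ be an event of positive probability. The measures of belief and disbelief of [1] can be written as
$$MB(h\mid D)=\max\Big\{0,\,1-\frac{P(D\mid\bar h)}{P(D)}\Big\},\qquad MD(h\mid D)=\max\Big\{0,\,1-\frac{P(D\mid h)}{P(D)}\Big\}.$$

The combination function for co-concluding rules is the following operation on $(-1,1)$:
$$c\oplus c'=\begin{cases}c+c'-cc'&\text{if }c,c'\ge0,\\ c+c'+cc'&\text{if }c,c'\le0,\\ (c+c')/(1-\min\{|c|,|c'|\})&\text{otherwise.}\end{cases}$$
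It is well known [4, 10], and immediate from the formula, that the increasing bijection
$$\omega(c)=-\operatorname{sgn}(c)\ln(1-|c|)$$
from $(-1,1)$ to $\mathbb R$ satisfies $\omega(c\oplus c')=\omega(c)+\omega(c')$.

**DEFINITION 3.1.** A *rule set* $c$ attaches a certainty factor $c_i(v)\in(-1,1)$ to each rule $(X_i=v)\to h$, where the value 0 represents an absent rule. Its *output* for the case $x\in\mathcal X$ is
$$CF_c(x)=c_1(x_1)\oplus\dots\oplus c_n(x_n).$$

A test may itself be a large body of findings, since none of our bounds involves the size of $\mathcal X_i$.

### 3.2. Threshold Events

**DEFINITION 3.2.** A *threshold event* is a set $\{x:\sum_iw_i(x_i)\ge t\}$, where $t$ is real and the $w_i:\mathcal X_i\to\mathbb R$ are arbitrary functions. We denote by $\mathcal T_k$ the class of Boolean combinations of $k$ threshold events.

Since $\mathcal X$ is finite, the complement of a threshold event is a threshold event. So is any intersection of events that each concern one test.

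By the additivity of $\omega$, the event that $CF_c$ lies in a half-line is a threshold event. More generally, suppose that $k$ outputs, counted with repetitions, are combined by the other functions of the model: $\min$, $\max$ and $z\mapsto c\max\{0,z\}$. By induction on the expression, the event that the result lies in a half-line belongs to $\mathcal T_k$.

## 4. AN ANALYSIS OF APPROXIMATE INDEPENDENCE

In Sections 4.1–4.3 we assume that $\alpha(P)\le\varepsilon$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. We put $\ell=\log_2(1/\varepsilon)$. The letter $C$ and the symbol $O(\cdot)$ involve constants that depend on $k$ only.

### 4.1. Discarding Exceptional Cases

A rare group of cases can bias many tests at once. We remove all such groups while losing little probability. The procedure is modelled on the filters of robust estimation [11]. The use of random cuts to bound moments goes back at least to [12], and the squaring of tail probabilities follows an idea of Hoffmann-Jørgensen [13].

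**DEFINITION 4.1.** Let $\mu$ be a distribution on $\mathcal X$. A *$\mu$-score* is a function $Z(x)=\sum_iz_i(x_i)$ with
$$|z_i|\le1,\qquad \mathbb E_\mu z_i=0,\qquad \sum_i\mathbb E_\mu z_i^2\le1.$$
With suprema taken over all $\mu$-scores, let
$$T_\mu(K)=\sup_Z\mu(|Z|\ge K),\qquad M_\mu=\sup_Z\mathbb E_\mu|Z|.$$

Notice that $Z_A=\sum_{i\in A}z_i(x_i)$ is again a $\mu$-score. The first lemma shows that a large sum is often visible on both sides of a random cut.

**LEMMA 4.1.** *Let $z_1,\dots,z_n\in[-1,1]$ with $|\sum z_i|\ge K\ge200$. For at least one third of the sets $A\subseteq[n]$, both $|\sum_Az_i|\ge K/4$ and $|\sum_{A^c}z_i|\ge K/4$.*

PROOF. We may assume that $z=\sum z_i$ is positive. For uniformly random $A$, the variable $R=\sum_Az_i-\sum_{A^c}z_i$ has mean zero and variance $\sigma^2=\sum z_i^2$. The two partial sums are $(z\pm R)/2$, so failure implies $z/2<|R|<3z/2$. We distinguish two cases.

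If $\sigma\le z/4$, Chebyshev's inequality bounds the probability of failure by $1/4$.

Now suppose that $\sigma>z/4\ge50$. A standard normal variable $N$ has density at most $(2\pi e)^{-1/2}/|x|$. Hence
$$\Pr(b<|N|<3b)\le2(2\pi e)^{-1/2}\ln3<0.54\qquad(b>0).$$
By Theorem 2.1, failure has probability at most $0.54+4/\sigma<2/3$. ∎

**LEMMA 4.2.** *Let $\alpha(\mu)\le19\varepsilon$.*

1. *If $K\ge4\ell^2\max\{200,12M_\mu\}$, then $T_\mu(K)\le115\varepsilon$.*
2. *Suppose that $T_\mu(K)\le\Lambda/K^2$ for all $K\ge K'$, where $K'>0$. Let $Z$ be a $\mu$-score, let $A,B$ be disjoint, and let $F$ be a function of the coordinates in $B$ with $|F|\le1$. Then*
$$|\mathbb E_\mu FZ_A|\le4K'\alpha_\mu(A,B)+\frac{2\Lambda}{K'},\qquad M_\mu\le2+152\varepsilon K'+\frac{4\Lambda}{K'}.$$

PROOF. *ad* (1). Apply Lemma 4.1 at each $x$ with $|Z(x)|\ge K$, and average over $A$. This gives
$$\tfrac13T_\mu(K)\le T_\mu(K/4)^2+19\varepsilon\qquad(K\ge200).$$
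Put $K_1=\max\{200,12M_\mu\}$ and $u_j=3T_\mu(4^jK_1)$. Then $u_0\le1/4$ by Markov's inequality, and $u_{j+1}\le u_j^2+171\varepsilon$. For $19\varepsilon\le1/72$, induction using $(a+b)^2\le2a^2+2b^2$ yields
$$u_j\le2^{-2^j-1}+342\varepsilon.$$
Take $j=\lceil\log_2\ell\rceil$. Then $2^{-2^j}\le\varepsilon$ and $4^j\le4\ell^2$, which proves (1).

*ad* (2). Since $Z_A$ has mean zero, $\mathbb E_\mu FZ_A$ is a covariance. Write $Z_A$ as $K'\tau(Z_A/K')$ plus a remainder. By Proposition 2.1, the first part contributes at most $4K'\alpha_\mu(A,B)$. The remainder has absolute mean at most $\int_{K'}^\infty\Lambda K^{-2}\,dK=\Lambda/K'$, and contributes at most twice this.

For the second inequality, write
$$|Z_A|=\operatorname{sgn}(Z_A)(Z_A-Z_{A^c})+\operatorname{sgn}(Z_A)Z_{A^c},$$
and average over $\mu$ and a uniformly random $A$. The first term contributes at most $(\sum\mathbb E_\mu z_i^2)^{1/2}\le1$. The second contributes at most $76\varepsilon K'+2\Lambda/K'$. The result follows from $|Z|\le|Z_A|+|Z_{A^c}|$. ∎

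The next proposition shows that a single deletion controls all scores.

**PROPOSITION 4.1.** *Let $K_*=3200\ell^2$. There is a set $G\subseteq\mathcal X$ with $P(G)\ge1-6\varepsilon$ such that $\mu=P(\cdot\mid G)$ satisfies $\alpha(\mu)\le19\varepsilon$, $M_\mu\le3$, and*
$$|\mathbb E_\mu FZ_A|\le K_*\big(4\alpha_\mu(A,B)+2\varepsilon\big)\tag{4.1}$$
*for all $Z,A,B,F$ as in Lemma 4.2(2).*

PROOF. We construct sets $\mathcal X=G_0\supset G_1\supset\cdots$ with $P(G_j)\ge1-6\varepsilon$. Given $G_j$, let $\mu_j=P(\cdot\mid G_j)$. Then $\alpha(\mu_j)\le19\varepsilon$ by Proposition 2.1. Put
$$\Lambda_j=\sup_{K\ge K_*}K^2T_{\mu_j}(K).$$
If $\Lambda_j\le\varepsilon K_*^2$, we stop and take $G=G_j$. Lemma 4.2(2) with $K'=K_*$ then gives (4.1) and $M_\mu\le2+156\varepsilon K_*\le3$.

Otherwise choose a $\mu_j$-score $Z^j$ and a number $K_j\ge K_*$ attaining the supremum. They exist because the scores form a compact set, only $K\le n$ matters, and $\mu_j(|Z|\ge K)$ is upper semicontinuous in $(Z,K)$. Define
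$$D_j=G_j\cap\{|Z^j|\ge K_j\},\qquad p_j=\mu_j(D_j)=\Lambda_j/K_j^2,\qquad G_{j+1}=G_j\setminus D_j.$$
The set $D_j$ is nonempty, so the process terminates. It remains to prove that $r=1-P(G_{j+1})$ is at most $6\varepsilon$.

We first claim that
$$T_{\mu_j}(K_j/4)\le115\varepsilon\qquad\text{and}\qquad T_{\mu_j}(K_j/4)\le1840\,p_j.\tag{4.2}$$
Apply Lemma 4.2(2) with $K'=\sqrt{\Lambda_j/\varepsilon}>K_*$. Since $\Lambda_j\le K_j^2$, it gives
$$M_{\mu_j}\le2+156\sqrt{\varepsilon\Lambda_j}\le2+156\sqrt\varepsilon\,K_j.$$
For small $\varepsilon_0$ this implies $K_j/4\ge4\ell^2\max\{200,12M_{\mu_j}\}$. The first inequality of (4.2) now follows from Lemma 4.2(1).

For the second inequality we distinguish two cases. If $K_j/4\ge K_*$, the definition of $\Lambda_j$ gives $T_{\mu_j}(K_j/4)\le16p_j$. If $K_j/4<K_*$, then $p_j>\varepsilon/16$, and the first inequality implies the second.

In particular $p_j\le115\varepsilon$, so $r\le121\varepsilon$. To improve this estimate, consider the $A$-event
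$$U_A=\bigcup_{b=0}^j\{|Z^b_A|\ge K_b/4\}.$$
Since $G_{j+1}\subseteq G_b$ for $b\le j$, (4.2) gives for every $A$
$$P(U_A)\le r+\sum_{b\le j}P(G_b)\,T_{\mu_b}(K_b/4)\le r+1840\sum_{b\le j}P(D_b)=1841\,r.$$
On the other hand, by Lemma 4.1 every discarded point lies in $U_A\cap U_{A^c}$ for at least one third of the sets $A$. Therefore
$$r/3\le\mathbb E_A\,P(U_A\cap U_{A^c})\le1841^2r^2+\varepsilon.$$
Since $r\le121\varepsilon$, we have $1841^2r\le1/6$ for small $\varepsilon_0$. Hence $r\le6\varepsilon$. ∎

This is where unions of evidence matter. Collecting all the deletions in the one event $U_A$ lets us pay the error $\varepsilon$ only once.

### 4.2. Smoothed Thresholds

Fix $k\ge1$. Let $g_0(u)=1/(1+e^{-u})$. For $u\in\mathbb R^k$ and $v\in[-\infty,\infty]^k$, let
$$g(u)=\prod_{\nu=1}^kg_0(u_\nu),\qquad g_v(u)=g(u+v).$$
On vectors, $\tau$ and $\le$ are applied coordinatewise, and $|\cdot|$ is the Euclidean norm.

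**DEFINITION 4.2.** A smooth function $\varphi:\mathbb R^k\to[0,1]$ is *tame* if each of its partial derivatives of order at most 3 is bounded in absolute value by $\varphi$ itself.

A tame function satisfies $\varphi(u+y)\le e^{k}\varphi(u)$ for $y\in[-1,1]^k$.

If $a\le b$, then $g_b-g_a$ is tame. To see this, put $\xi=1-2g_0\in[-1,1]$. The second, third and fourth derivatives of $g_0$ equal $g_0'$ times $\xi$, $(3\xi^2-1)/2$ and $\xi(3\xi^2-2)$ respectively, and these factors lie in $[-1,1]$. So for $k=1$ the function $g_b(u)-g_a(u)=\int_a^bg_0'(u+s)\,ds$ is tame. For general $k$, the difference telescopes into a sum of products of such functions of separate variables.

The next lemma extends a covariance bound to a threshold that is itself random. It uses the standard dyadic decomposition of a triangular matrix; compare [14].

**LEMMA 4.3.** *Let $U$ and $V$ be random vectors in $\mathbb R^k$ on a finite probability space, and let $m\ge1$ be an integer. Let $\Phi$ be a linear map from bounded functions on $\mathbb R^k$ to random variables. Suppose that a number $\kappa$ and a random variable $\Delta\ge0$ satisfy:*

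*(a) $|\mathbb E\,F(V)\Phi[\varphi]|\le\kappa$ whenever $|F|\le1$ and $|\varphi|\le1$;*

*(b) $\Phi[\varphi]\ge-\Delta$ pointwise, whenever $\varphi$ is tame and $\mathbb E\varphi(U)\le k2^{-m}$.*

*Let $\Phi[g_V]$ denote the variable that equals $\Phi[g_v]$ on $\{V=v\}$. Then*
$$|\mathbb E\,\Phi[g_V]|\le(m+1)^k\kappa+\mathbb E\Delta.$$

PROOF. Let $N=2^m$. For each $\nu$, choose $-\infty=v_{\nu,0}<\dots<v_{\nu,N}=\infty$ with $\mathbb Eg_0(U_\nu+v_{\nu,j})=j/N$. Define $J_\nu$ by $v_{\nu,J_\nu}\le V_\nu<v_{\nu,J_\nu+1}$. Let $V^-$ and $V^+$ be the vectors of these lower and upper end points.

For each fixed value of $V$, the functions $g_V-g_{V^-}$ and $g_{V^+}-g_V$ are tame. Their means under the distribution of $U$ are at most $k/N$. So (b) gives
$$\Phi[g_{V^-}]-\Delta\le\Phi[g_V]\le\Phi[g_{V^+}]+\Delta.$$
It suffices to show that $|\mathbb E\,\Phi[g_{V^\pm}]|\le(m+1)^k\kappa$.

The functions $\rho_{\nu,j}(u)=g_0(u+v_{\nu,j+1})-g_0(u+v_{\nu,j})$, for $0\le j<N$, are nonnegative and sum to 1. Moreover,
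$$g_0(u+V_\nu^-)=\sum_j1\{j<J_\nu\}\rho_{\nu,j}(u),\qquad g_0(u+V_\nu^+)=\sum_j1\{j\le J_\nu\}\rho_{\nu,j}(u).$$
Write $j$ and $J$ with $m$ binary digits, and let $\eta$ assign independent random signs to binary strings. Considering the first digit at which $j$ and $J$ differ, we obtain
$$1\{j<J\}=\sum_{b=1}^m\mathbb E_\eta\big[\eta(j_1\cdots j_{b-1})(1-j_b)\cdot\eta(J_1\cdots J_{b-1})J_b\big].$$
Also $1\{j=J\}=\mathbb E_\eta[\eta(j)\eta(J)]$. Substitute these identities and multiply over $\nu$. Then $g_{V^\pm}(u)$ becomes a sum of at most $(m+1)^k$ averages of products $\varphi(u)F(V)$ with $|\varphi|,|F|\le1$. Now apply (a). ∎

The following lemma supplies condition (b) in our main application.

**LEMMA 4.4.** *Let $U=\sum_iY_i$ be a finite sum of independent, finitely valued vectors in $\mathbb R^k$. Suppose that $\mathbb E\tau(Y_i)=0$ and $\sum\mathbb E|\tau(Y_i)|^2\le L$, where $L\ge1$. Let $\varphi$ be tame with $\mathbb E\varphi(U)\le\theta$. Then for all vectors $y_i$,*
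$$\sum_i\big(\mathbb E\varphi(U-Y_i+y_i)-\mathbb E\varphi(U)\big)\ge-C\sqrt\theta\,\Big(L+\Big|\sum_i\tau(y_i)\Big|+\sum_i|\tau(y_i)|^2\Big).$$

PROOF. Call a vector *large* if it lies outside $[-1,1]^k$. Put
$$R=\mathbb E\varphi(U),\qquad R'=\mathbb E\nabla\varphi(U),\qquad R_i(y)=\mathbb E\varphi(U-Y_i+y),$$
$$d_i=\mathbb E|\tau(Y_i)|^2,\qquad\beta_i=\mathbb E\big[\varphi(U)1\{Y_i\text{ large}\}\big].$$
Each $R_i$ is tame, $|R'|\le\sqrt k\,R$, and $\Pr(Y_i\text{ large})\le d_i$. We claim that for every $y$,
$$R_i(y)-R\ge R'\cdot\tau(y)-C\big(R|\tau(y)|^2+Rd_i+\beta_i\big).\tag{4.3}$$

If $y$ is large or $d_i>1/2$, the claim follows from $R_i\ge0$ and $R'\cdot\tau(y)\le kR$.

Otherwise $R=\mathbb ER_i(Y_i)\ge\frac12e^{-k}R_i(0)$. So on $[-1,1]^k$ the function $R_i$ and its derivatives up to order 3 are $O(R)$. Let $f$ be $R_i$ or one of its first partial derivatives. Taylor's formula and $\mathbb E\tau(Y_i)=0$ give
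$$\mathbb Ef(\tau(Y_i))=f(0)+O(Rd_i).$$
Since $|f|\le R_i$, replacing $\tau(Y_i)$ by $Y_i$ changes the left side by $O(\beta_i+Rd_i)$. Consequently $R-R_i(0)$ and $R'-\nabla R_i(0)$ are both $O(\beta_i+Rd_i)$. A further use of Taylor's formula gives
$$R_i(y)=R_i(0)+y\cdot\nabla R_i(0)+O(R|y|^2),$$
and (4.3) follows.

Let $N$ be the number of large $Y_i$. By independence $\mathbb EN^2\le L^2+L$. As $0\le\varphi\le1$, the Cauchy–Schwarz inequality gives
$$\sum_i\beta_i=\mathbb E[\varphi(U)N]\le2L\sqrt\theta.$$
Summing (4.3) and using $R\le\sqrt\theta$ completes the proof. ∎

### 4.3. Replacing the Tests by Independent Ones

We first cut the tests into two groups. Within each group we then replace a growing random fraction of the tests by independent copies, in the manner of Lindeberg's replacement method. The rate of change along this path is controlled by (4.1).

**PROPOSITION 4.2.** *Let $\mu$ be as in Proposition 4.1, and let $Q$ be the product of its marginals. If $E$ is an intersection of $k$ threshold events, then $|\mu(E)-Q(E)|\le C\varepsilon\ell^{k+3}$.*

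PROOF. Let $X,\tilde X$ have distribution $\mu$ and let $X',X''$ have distribution $Q$, all four being independent. Write
$$E=\{x:W_\nu(x)\ge t_\nu\text{ for all }\nu\},\qquad W_\nu(x)=\sum_iw_{i\nu}(x_i).$$
By lowering $t_\nu$ slightly, we may assume that it is not a value of $W_\nu$.

**(1) Choice of scale.** For each $\nu$, the function
$$\sigma\mapsto\sum_i\mathbb E\,\tau\big((w_{i\nu}(X_i')-w_{i\nu}(X_i''))/\sigma\big)^2$$
is continuous on $(0,\infty)$ and tends to 0 at infinity. If it takes the value $\varepsilon^{-2}$, let $\sigma_\nu$ be a point where it does. Otherwise it is everywhere smaller than $\varepsilon^{-2}$. In that case take $\sigma_\nu$ so small that no value of $W_\nu$ is within $2\ell\sigma_\nu$ of $t_\nu$.

Divide the $w_{i\nu}$ and $t_\nu$ by $\sigma_\nu$. Then subtract a constant from each $w_{i\nu}$, adjusting $t_\nu$, so that $\mathbb E\tau(w_{i\nu}(X_i'))=0$. This is possible by continuity, and it leaves $E$ unchanged. In both cases, using Theorem 2.2 in the first,
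$$Q(|W_\nu-t_\nu|\le2\ell)\le C\varepsilon\ell.\tag{4.4}$$

Let $Y_i=(w_{i\nu}(X_i))_\nu$, $S_A=\sum_{i\in A}Y_i$ and $S=S_{[n]}$. Define $\tilde S_A$ from $\tilde X$, and $Y_i',S_A',S'$ from $X'$, in the same way.

The variance of a variable is half its mean squared difference from an independent copy. Together with $|\tau(a)-\tau(b)|\le2|\tau(a-b)|$, this gives
$$\sum_i\mathbb E|\tau(Y_i)|^2=\sum_i\mathbb E|\tau(Y_i')|^2\le L:=2k\varepsilon^{-2}.\tag{4.5}$$
Each coordinate of $L^{-1/2}\sum_{i\in A}\tau(Y_i)$ is therefore a $\mu$-score. Since $M_\mu\le3$,
$$\mathbb E\Big|\sum_{i\in A}\tau(Y_i)\Big|\le3k\sqrt L\qquad\text{for every }A.\tag{4.6}$$
The same bound holds for the $Y_i'$, by independence. We fix $m=\lceil6\ell\rceil$ and $\theta=k2^{-m}\le k\varepsilon^6$.

**(2) One cut.** Let $I\subseteq[n]$ and $v\in\mathbb R^k$. Apply Lemma 4.3 with
$$U=S_I,\qquad V=S_{I^c}+v,\qquad\Phi[\varphi]=\varphi(S_I)-\mathbb E\varphi(S_I).$$
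Its conditions hold with $\kappa=4\alpha_\mu(I,I^c)$ and $\Delta=\theta$. Hence
$$|\mathbb Eg(S+v)-\mathbb Eg(\tilde S_I+S_{I^c}+v)|\le C\ell^k\alpha_\mu(I,I^c)+\theta.\tag{4.7}$$

**(3) Replacing one group.** Put
$$\Gamma(I)=\sup_{v\in\mathbb R^k}|\mathbb Eg(S_I+v)-\mathbb Eg(S_I'+v)|.$$
We show that for uniformly random $I$,
$$\mathbb E_I\Gamma(I)\le C\varepsilon\ell^{k+3}.\tag{4.8}$$

Fix $I$ and $v$. For $A\subseteq I$, let $\psi(A)=\mathbb Eg(S_A'+S_{I\setminus A}+v)$. Let $\mathbb E_s$ denote the average over a set $A$ that contains each element of $I$ independently with probability $s$, and put $\Psi(s)=\mathbb E_s\psi(A)$. We have to estimate $\Psi(1)-\Psi(0)$. Differentiating the polynomial $\Psi$ gives
$$-s\Psi'(s)=\mathbb E_s\sum_{i\in A}\big(\psi(A\setminus\{i\})-\psi(A)\big).$$

For fixed $A$, the sum on the right equals $\mathbb E\,\Phi_A[g_V]$, where $V=S_{I\setminus A}+v$ and
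$$\Phi_A[\varphi]=\sum_{i\in A}\Big(\mathbb E\big[\varphi(S'_{A\setminus\{i\}}+Y_i)\mid X\big]-\mathbb E\varphi(S_A')\Big).$$
We verify the conditions of Lemma 4.3 with $U=S_A'$.

Let $|\varphi|\le1$. The $i$th summand of $\Phi_A[\varphi]$ is a function of $X_i$, bounded by 2. Because $\mu$ and $Q$ have the same marginals, this summand has the same distribution as
$$\mathbb E[\varphi(S_A')\mid X_i']-\mathbb E\varphi(S_A').$$
The latter variables have mean zero, and they are the projections of $\varphi(S_A')$ on mutually orthogonal subspaces. By Bessel's inequality, their second moments sum to at most 1. Thus $\frac12\Phi_A[\varphi]$ is a $\mu$-score that involves only the tests in $A$. By (4.1), condition (a) holds with
$$\kappa=2K_*\big(4\alpha_\mu(A,I\setminus A)+2\varepsilon\big).$$
By Lemma 4.4, (4.5) and (4.6), condition (b) holds with $\mathbb E\Delta\le CL\sqrt\theta\le C\varepsilon$. It follows that, uniformly in $v$,
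$$|s\Psi'(s)|\le C\ell^{k+2}\big(\varepsilon+\mathbb E_s\alpha_\mu(A,I\setminus A)\big).\tag{4.9}$$

For very small $s$ we use a direct estimate. Since $g$ is bounded and Lipschitz,
$$|\Psi(s)-\Psi(0)|\le C\,\mathbb E_s\mathbb E\big[\min\{1,|S_A|\}+\min\{1,|S_A'|\}\big].$$
We have $\min\{1,|S_A|\}\le\sum_A|\tau(Y_i)|^2+|\sum_A\tau(Y_i)|$. Given $X$, the vector $\sum_A\tau(Y_i)$ has mean $s\sum_I\tau(Y_i)$ and total variance at most $s\sum_I|\tau(Y_i)|^2$. The same holds for the primed variables. By (4.5) and (4.6),
$$|\Psi(s)-\Psi(0)|\le C\big(sL+s\sqrt L+\sqrt{sL}\big).$$
At $s=\varepsilon^4$ this is $O(\varepsilon)$. Integrating (4.9) over the remaining range, we obtain
$$\Gamma(I)\le C\varepsilon+C\ell^{k+2}\int_{\varepsilon^4}^1\big(\varepsilon+\mathbb E_s\alpha_\mu(A,I\setminus A)\big)\frac{ds}s.$$

Now let $I$ be uniformly random. Enlarge $A$ to $A^*$ by adding each element of $I^c$ independently with probability $1-s$. Each index lies in $A^*$ independently with probability $s/2+(1-s)/2=1/2$, and $I\setminus A$ is disjoint from $A^*$. Hence
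$$\mathbb E_I\mathbb E_s\alpha_\mu(A,I\setminus A)\le\alpha(\mu)\le19\varepsilon,$$
which proves (4.8).

**(4) Removing the smoothing.** In (4.7), replace $\tilde S_I$ by $S_I'$, and then $S_{I^c}$ by $S'_{I^c}$. In each replacement the other summand is independent of the one being changed, so the total cost is at most $\Gamma(I)+\Gamma(I^c)$. Averaging over $I$ gives
$$|\mathbb Eg(S+v)-\mathbb Eg(S'+v)|\le C\varepsilon\ell^{k+3}\qquad\text{for all }v.\tag{4.10}$$

Let $\mathbf 1=(1,\dots,1)$. Since $e^{-\ell}\le\varepsilon$, we have
$$1\{u\ge t\}-k\varepsilon\le g(u-t+\ell\mathbf 1)\le1\{u\ge t-2\ell\mathbf 1\}+\varepsilon,$$
$$1\{u\ge t+2\ell\mathbf 1\}-k\varepsilon\le g(u-t-\ell\mathbf 1)\le1\{u\ge t\}+\varepsilon.$$
With (4.10) and (4.4), the first line bounds $\mu(E)-Q(E)$ by $C\varepsilon\ell^{k+3}$. The second line bounds $Q(E)-\mu(E)$ in the same way. ∎

### 4.4. Summary

The set $G$ was constructed without reference to $k$ or to any particular threshold event. We have therefore obtained our main result.

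**THEOREM 4.1.** *For each $k\ge1$ there is a constant $C_k$ such that the following holds. Let $0<\varepsilon\le1/2$, and let $P$ be a distribution on a finite product $\mathcal X_1\times\dots\times\mathcal X_n$ with $\alpha(P)\le\varepsilon$. Then there is an event $G$ of positive probability, with $P(G)\ge1-6\varepsilon$, such that the product $Q$ of the marginals of $P(\cdot\mid G)$ satisfies*
$$|P(E)-Q(E)|\le C_k\,\varepsilon\big(\log_2(1/\varepsilon)\big)^{k+3}$$
*for all $k\ge1$ and all $E\in\mathcal T_k$.*

PROOF. If $\varepsilon>\varepsilon_0$, take $G=\mathcal X$ and $C_k\ge1/\varepsilon_0$. Otherwise take $G$ from Proposition 4.1, so that $|P(E)-\mu(E)|\le6\varepsilon$. An event in $\mathcal T_k$ is a disjoint union of at most $2^k$ intersections of $k$ threshold events. Proposition 4.2 applies to each of them. ∎

## 5. THE ERROR OF THE COMBINATION FUNCTION

We now let $P$ be a joint distribution of the tests and a hypothesis $h$, with $p=P(h)\in(0,1)$. The dependence $\alpha$ always refers to the distribution of the tests. Let $0<\varepsilon\le1/2$, and put
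$$\delta_k=(C_k+1)\,\varepsilon\big(\log_2(1/\varepsilon)\big)^{k+3}.$$
By mixing a sufficiently small uniform component into each marginal, we may take the product distribution of Theorem 4.1 to be strictly positive, with error at most $\delta_k$ on $\mathcal T_k$.

### 5.1. Non-conflicting Derivations

We first keep the original definition of the measure of belief. Consider a family of rules $e\to h$ in which each premise $e$ is a nonempty event concerning one test. Following [3], a parallel composition of rules is interpreted as the intersection of their premises. We call such an intersection *admissible* if the premises concern distinct tests and the intersection has positive probability.

**THEOREM 5.1.** *Let $\alpha(P)\le\varepsilon$ and $\alpha(P(\cdot\mid\bar h))\le\varepsilon$. Suppose that $MD(h\mid D)=0$ for every admissible $D$. Then there are numbers $c(e)\in[0,1)$ such that every admissible $D=e_1\cap\dots\cap e_r$ satisfies*
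$$\big|MB(h\mid D)-\big(c(e_1)\oplus\dots\oplus c(e_r)\big)\big|\le\frac{8\delta_1}{P(D)}.$$

PROOF. Let $Q$ and $Q_0$ be positive product distributions approximating $P$ and $P(\cdot\mid\bar h)$. Put $\lambda(e)=Q_0(e)/Q(e)$ and $c(e)=1-\min\{1,\lambda(e)\}$. Then
$$c(e_1)\oplus\dots\oplus c(e_r)=1-\prod_j\min\{1,\lambda(e_j)\}.$$
The claim is trivial if $P(D)<2\delta_1$, so assume that $P(D)\ge2\delta_1$.

By hypothesis $\rho=P(D\mid\bar h)/P(D)$ is at most 1, and $MB(h\mid D)=1-\rho$. Since $D$ is a threshold event,
$$\Big|\prod_j\lambda(e_j)-\rho\Big|=\frac{|Q_0(D)-\rho Q(D)|}{Q(D)}\le\frac{4\delta_1}{P(D)}.$$
Apply the same estimate to the intersection of those $e_j$ for which $\lambda(e_j)>1$, if there are any. This intersection is admissible and contains $D$. So the product of these $\lambda(e_j)$ is at most $1+4\delta_1/P(D)$. Replacing them by 1 therefore changes $\prod_j\lambda(e_j)$ by at most $4\delta_1/P(D)$. ∎

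Interchanging $h$ and $\bar h$ gives the corresponding statement for $MD$.

### 5.2. Conflicting Derivations

With many tests, each complete case may be too improbable for Theorem 5.1 to be informative, and the rules may conflict. The next theorem covers both situations. It uses Heckerman's interpretation, in which a certainty factor $z$ announces the probability
$$\hat p(z)=\frac{pe^{\omega(z)}}{pe^{\omega(z)}+1-p}.$$
Given costs $a,b\in[0,1]$, accepting $h$ exactly on the event $E$ has expected cost
$$\mathrm{cost}(E)=a\,P(h\cap\bar E)+b\,P(\bar h\cap E).$$

**THEOREM 5.2.** *Let $\alpha(P(\cdot\mid h))\le\varepsilon$ and $\alpha(P(\cdot\mid\bar h))\le\varepsilon$. There is a rule set whose output $CF$ has the following properties.*

1. *For every interval $J$,*
$$\big|P(h\cap\{CF\in J\})-\mathbb E\big[\hat p(CF)\,1\{CF\in J\}\big]\big|\le2\delta_1.$$
2. *For all costs $a,b\in[0,1]$, the event $E^*=\{a\hat p(CF)\ge b(1-\hat p(CF))\}$ satisfies*
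$$\mathrm{cost}(E^*)\le\mathrm{cost}(E)+\delta_1+\delta_k\qquad\text{for all }k\text{ and all }E\in\mathcal T_k.$$
*In particular, no other rule set and threshold improve on $E^*$ by more than $2\delta_1$.*

PROOF. Let $Q_1=\prod q_{1i}$ and $Q_0=\prod q_{0i}$ be positive product distributions approximating $P(\cdot\mid h)$ and $P(\cdot\mid\bar h)$. Define the rule set by
$$\omega(c_i(v))=\ln\frac{q_{1i}(v)}{q_{0i}(v)}.$$
Let $P^*$ be the model with prior $p$ and conditional distributions $Q_1$ and $Q_0$. By Bayes' theorem, $P^*(h\mid x)=\hat p(CF(x))$.

*ad* (1). The difference to be estimated equals
$$p\,\mathbb E\big[(1-\hat p(CF))1_J(CF)\mid h\big]-(1-p)\,\mathbb E\big[\hat p(CF)1_J(CF)\mid\bar h\big].$$
Under $P^*$ this expression vanishes. Since $\hat p$ is monotone, both $(1-\hat p)1_J$ and $\hat p\,1_J$ are averages of indicators of intervals, possibly empty. The event that $CF$ lies in an interval is the difference of two nested threshold events. So each conditional expectation changes by at most $2\delta_1$ when $P^*$ is replaced by $P$.

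*ad* (2). Under $P^*$, the threshold event $E^*$ has the least expected cost among all events. For an event in $\mathcal T_k$, the costs under $P$ and $P^*$ differ by at most $\delta_k$. ∎

Apart from the small uniform component, these certainty factors are the likelihood-ratio certainty factors of a population from which at most a fraction $6\varepsilon$ of each class has been removed.

### 5.3. The Limits of the Results

Our first example shows that the certainty factors prescribed by the probabilistic definitions cannot be used in place of the re-assessed ones.

**EXAMPLE 5.1.** Let $p=1/2$ and let the tests be binary. Given $h$, with probability $\varepsilon$ all tests equal 1. Otherwise they are independent, and each equals 1 with probability $1/2-\varepsilon/4$. Given $\bar h$, interchange 0 and 1. Both conditional distributions have dependence at most $3\varepsilon$, by Proposition 2.1.

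We have $P(X_i=1\mid h)=1/2+\varepsilon/4+\varepsilon^2/4$. So under the definition of [1], and also under that of [4], outcome 1 has a positive certainty factor and outcome 0 has its opposite. By the law of large numbers, as $n\to\infty$ the output approaches certainty in the *wrong* conclusion with limiting probability $1-\varepsilon$. After reversing the signs of the factors, it is right with that probability. In particular, Theorem 4.1 is false with $G=\mathcal X$. ∎

The second example shows that the order $\varepsilon\ell^4$ for one threshold cannot be reduced below $\varepsilon\ell$. It uses the Hilbert matrix, as in [14].

**EXAMPLE 5.2.** Take two tests with values in $\{1,\dots,N\}$. Let $P(i,i)=N^{-2}$, and let
$$P(i,j)=N^{-2}\Big(1+\frac1{i-j}\Big)\qquad(i\ne j).$$
By Hilbert's inequality, the matrix with zero diagonal and entries $1/(i-j)$ has operator norm at most $\pi$. So $P$ differs from the uniform distribution by at most $\pi/N$ on every rectangle, and $\alpha(P)\le\varepsilon:=3\pi/N$. On the threshold event $\{X_1>X_2\}$, however, $P$ exceeds the uniform distribution by
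$$N^{-2}\sum_{d=1}^{N-1}\frac{N-d}{d}\ge\frac{\ln N-1}N.$$

Suppose that a product $Q$ is within $\delta$ of $P$ on all threshold events. These include all events concerning one test. So the marginals of $Q$ are within $\delta+\pi/N$ of uniform in total variation, and $Q$ itself is within $2\delta+2\pi/N$. Hence $3\delta\ge(\ln N-1-2\pi)/N$, which is of order $\varepsilon\ell$. ∎

The third example shows that the theorem does not extend to all events, nor even to many rules with premises on two tests.

**EXAMPLE 5.3.** Take $r$ independent pairs of fair bits, where the bits of a pair agree with probability $(1+\varepsilon)/2$. Across any cut, only the separated pairs contribute to a covariance. In the Walsh expansion over these pairs, a character of degree $d$ has correlation $\varepsilon^d$ with its counterpart and is uncorrelated with the others. Hence $\alpha(P)\le\varepsilon/4$.

Let a product $Q$, with $q_i=Q(X_i=1)$, be within $1/2$ of $P$ on all threshold events. The score $\sum\operatorname{sgn}(q_i-\frac12)(X_i-\frac12)$ has variance at most $r$ under both distributions, and mean zero under $P$. Chebyshev's inequality therefore forces $\sum|q_i-\frac12|=O(\sqrt r)$.

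It follows that, as $r\to\infty$, the fraction of pairs equal to $(1,1)$ tends in probability to $1/4$ under $Q$. Under $P$ it tends to $(1+\varepsilon)/4$. So for large $r$ no product distribution is within $1/2$ of $P$ in total variation. ∎

The last example shows that the hypothesis cannot be restricted to conjunctions. It uses a positive stable frailty model [15].

**EXAMPLE 5.4.** Arrange $N^2$ binary tests in a square. Give each row an independent positive variable $\Theta$ with $\mathbb Ee^{-x\Theta}=\exp(-x^{1-\varepsilon})$. Given these variables, the tests are independent, and each equals 0 with probability $e^{-\Theta/N}$.

Let a set $A$ contain a fraction $x_j$ of row $j$. The probability that all tests in $A$ equal 0 is $e^{-u(A)}$, where $u(A)=\sum_jx_j^{1-\varepsilon}$. For disjoint $A$ and $B$, with $u=u(A\cup B)$, we have
$$u\le u(A)+u(B)\le2^\varepsilon u.$$
So the covariance of the two conjunctions lies between 0 and $(2^\varepsilon-1)ue^{-u}\le\varepsilon$. A conjunction that requires some test to equal 1 has probability at most $N^{\varepsilon-1}$, which is below $\varepsilon$ for large $N$. Thus any two conjunctions on disjoint sets of tests are independent to within $\varepsilon$.

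Nevertheless, a given row consists of zeros with probability $e^{-1}$, and a given column with probability $\exp(-N^\varepsilon)$. Under a product distribution, the product of the $N$ row probabilities equals the product of the $N$ column probabilities. Every product distribution therefore errs by at least $(e^{-1}-\exp(-N^\varepsilon))/2$ on one of these threshold events. ∎

## 6. CONCLUSION

The conditions of [3] concern two derivations at a time. We have shown that an approximate condition of this kind, imposed on all events across a random division of the tests, controls the combination of arbitrarily many co-concluding rules with single-test premises. The error is linear in the violation up to logarithmic factors. The certainty factors must, however, be assessed on a slightly reduced population. Those given by the definitions can lead to the wrong conclusion in nearly every case.

We have not optimised the constants, which are far too large for numerical use, and we have not given an efficient way of finding the cases to be discarded. Theorem 5.2 compares the re-assessed rules with decisions based on a bounded number of thresholds, and makes no comparison with the unrestricted Bayes decision. For one threshold, the exact order of the worst-case error remains open between $\varepsilon\log(1/\varepsilon)$ and $\varepsilon\log^4(1/\varepsilon)$.
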